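# Quantum state tomography in an arbitrary operator basis: a universal threshold at proportional rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a $d$-dimensional quantum state whose support is a uniformly random subspace of dimension proportional to $d$. Each element of an arbitrary orthonormal basis of observables is measured independently with probability $p$. We prove that stable recovery among states of purity $O(1/d)$ has a sharp threshold in $p$. The threshold does not depend on the basis and equals the explicit one known for Gaussian measurements. For Pauli observables we prove an exact version without the purity restriction: above the threshold the state is the only one matching the data, and below it Slater's condition holds. The main tool is a theorem showing that any fixed finite composition of functional calculus and random subsampling, applied to Gaussian matrices, has a limit independent of the basis.

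## 1. Introduction

Let $\mathcal H$ be a Hilbert space of dimension $d$, let $H$ and $(Q_a)_{a\in\Omega}$ be Hermitian matrices on $\mathcal H$, and let $\rho$ be a density matrix. For $\varepsilon>0$ and a convex function $\varphi:[0,\infty)\to\mathbb R$, consider
$$\inf\big\{\operatorname{Tr}[H\pi]+\varepsilon\operatorname{Tr}[\varphi(\pi)]:\pi\in\mathrm{Adm}(\rho)\big\},\tag{1.1}$$
where
$$\mathrm{Adm}(\rho):=\big\{\pi\ge0:\ \operatorname{Tr}\pi=1,\ \operatorname{Tr}[Q_a\pi]=\operatorname{Tr}[Q_a\rho]\text{ for }a\in\Omega\big\}.$$

Caputo, Gerolin, Monina, Pelikh and Portinale [5] developed the duality theory of (1.1) under Slater's condition, namely that $\mathrm{Adm}(\rho)$ contains a positive definite matrix. They also tested it numerically as a tomography method, with $H=0$ and random Pauli observables. This raises two questions. How many observables are needed for the minimizer to reproduce $\rho$? And when does Slater's condition hold if $\rho$ is singular?

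For a state of rank $r$, Gross [11], building on [12], showed that $O(\nu rd\log^2d)$ random coefficients in any operator basis suffice, where $\nu$ measures coherence. For the Pauli basis he obtained $O(rd\log d)$, and Liu [14] gave a bound uniform in the state. These bounds say nothing when $r$ is proportional to $d$.

In that regime, the exact transition is known for Gaussian observables [1, 8]. It extends to observables with independent entries [17], and the Gaussian prediction has been confirmed for the related problem of ellipsoid fitting [4, 13]. These results rely on the randomness inside each observable. For subsampled deterministic transforms, universality has been proved when the regularizer acts coordinate by coordinate [9, 20], whereas positivity and the entropy in (1.1) act on the spectrum.

We prove that at proportional rank the Gaussian threshold governs stable recovery in **every** orthonormal operator basis. No incoherence, symmetry or randomness of the basis is assumed. To our knowledge, no sharp threshold in this regime was previously known for any deterministic basis.

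### 1.1 Contributions and organization of the paper

Section 2 states the results and Section 3 collects standard tools.

**Independence of the basis (Section 4).** We show that fixed finite compositions of functional calculus and subsampling have basis-independent limits. The reduction to divergence-free nonlinearities is borrowed from approximate message passing [15], and the passage from iterations to convex problems follows [9]. The new ingredient is Lemma 4.1, an asymptotic freeness statement for operators that may be strongly dependent. Entrywise functions of a Wishart matrix were treated earlier in [7, 10].

**The threshold in an arbitrary basis (Section 5).** For a random support of proportional dimension, we locate the threshold for stable recovery among states of purity $O(1/d)$. This includes positive semidefinite matrix completion with known trace, when real and imaginary parts of entries are sampled independently.

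**Exact constraints for Pauli observables (Section 6).** We turn approximate solutions into exact ones by bounding, in operator norm, the optimizer of a dual functional of the type studied in [5]. The same threshold then separates uniqueness from Slater's condition.

## 2. Setting and statement of the main results

Set $N=d^2$, $\tau=d^{-1}\operatorname{Tr}$ and $X^\circ=X-\tau(X)I$. We write $\|X\|_k=\tau(|X|^k)^{1/k}$, and $\|X\|$ for the operator norm. A *basis* is a family $(Q_a)_{a=1}^N$ of Hermitian matrices with $\tau(Q_aQ_b)=\delta_{ab}$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one.

Fix $p,\gamma\in(0,1)$. The data are:

1. An arbitrary deterministic basis for each $d$.
2. A set $\Omega$ containing each index independently with probability $p$. We put $P_\Omega X=\sum_{a\in\Omega}\tau(Q_aX)Q_a$.
3. A uniformly random subspace $V\subset\mathcal H$ of dimension $r$, independent of $\Omega$, with $r/d\to\gamma$. Its orthogonal projection is $\Pi$, and $\Pi^\perp=I-\Pi$.

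The least-squares misfit of two density matrices is
$$\mathrm{Res}(\pi,\rho):=\Big(\sum_{a\in\Omega}\operatorname{Tr}[Q_a(\pi-\rho)]^2\Big)^{1/2}.$$
With $\mu$ the semicircle law on $[-2,2]$, the Gaussian threshold is
$$p_*(\gamma):=\min_{\lambda\in\mathbb R}\Big\{\gamma(2-\gamma)+\gamma\lambda^2+(1-\gamma)\int\big(\sqrt{1-\gamma}\,x-\lambda\big)_+^2\,d\mu(x)\Big\}.\tag{2.1}$$
It is a continuous function from $(0,1)$ to $(0,1)$.

**Theorem 2.1 (Threshold in every basis).** *For every sequence of bases, the following hold.*

1) *If $p>p_*(\gamma)$, there is $C=C(p,\gamma)$ such that, for all fixed $K,\delta>0$, w.h.p.*
$$\operatorname{Tr}|\pi-\rho|\le C\,\mathrm{Res}(\pi,\rho)+\delta$$
*for all density matrices $\pi,\rho$ with $\operatorname{supp}\rho\subset V$ and $\operatorname{Tr}\pi^2,\operatorname{Tr}\rho^2\le K/d$.*

2) *If $p<p_*(\gamma)$, there is $c=c(p,\gamma)>0$ such that, for all fixed $a,\delta>0$, w.h.p. the following holds. For every density matrix $\rho\ge a\Pi/d$ there is a density matrix $\pi$ with*
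$$\mathrm{Res}(\pi,\rho)\le\delta,\qquad\operatorname{Tr}|\pi-\rho|\ge ca,\qquad\|\pi-\rho\|\le3a/d.$$

Let $\rho$ be supported in $V$ and have purity $O(1/d)$. For $H=0$ and $\varphi(x)=x^2/2$, the minimizer of (1.1) has purity at most that of $\rho$. By 1), it converges to $\rho$ in trace norm above the threshold, in every basis. By 2), no method is stable below the threshold.

**Theorem 2.2 (Exact threshold for Pauli observables).** *Let $d=2^n$ and let the basis consist of the Pauli strings.*

1) *If $p>p_*(\gamma)$, then w.h.p. $\mathrm{Adm}(\rho)=\{\rho\}$ for every density matrix $\rho$ supported in $V$.*

2) *If $p<p_*(\gamma)$, then w.h.p. $\mathrm{Adm}(\rho)$ contains a positive definite matrix for every density matrix $\rho$ with support equal to $V$.*

In case 1), $\rho$ solves (1.1) for all $H$, $\varphi$ and $\varepsilon$. In case 2), the Slater hypothesis of the duality theorem [5, Theorem 2.5] is satisfied.

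Both theorems rest on the next one. A *GUE matrix* is $N^{-1/2}\sum_ag_aQ_a$ with independent standard Gaussians $g_a$. Its law does not depend on the basis.

**Definition 2.3 (Circuits).** A *circuit* is a random Hermitian matrix obtained from $I$ and independent GUE matrices $G_1,\dots,G_m$, independent of $\Omega$, by a fixed finite sequence of the following operations:

- real linear combinations, and $X\mapsto\tau(X)I$;
- $X\mapsto g(X)$, with $g:\mathbb R\to\mathbb R$ Lipschitz;
- $(X,Y)\mapsto g(X)Yg(X)$, with $g$ bounded and Lipschitz;
- $X\mapsto P_\Omega X^\circ$.

**Theorem 2.4 (Independence of the basis).** *For any two circuits $X,Y$ there is a constant, depending only on their defining operations and on $p$, to which $\tau(XY)$ converges in probability for every sequence of bases.*

**Remark 2.5 (Scope).** We give no rates and make no claim at $p=p_*(\gamma)$. For a general basis, we do not prove the exact statements of Theorem 2.2.

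## 3. Preliminaries

We identify $x\in\mathbb C^N$ with the matrix $X=N^{-1/2}\sum_ax_aQ_a$, so that $\|X\|_2=|x|/\sqrt N$. Let $\omega^0,\omega^1,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$, which are GUE matrices under this identification. A random matrix is *Lipschitz* if its coordinate vector is an $L$-Lipschitz function of finitely many $\omega^j$. Here $L$ and the number of inputs, like all constants $c,C$ below, are independent of $d$ and of the basis.

An operator $T$ on $d\times d$ matrices has entries $T_{ab}=\tau(Q_aT(Q_b))$. We use the normalized trace $\operatorname{tr}T=N^{-1}\sum_aT_{aa}$ and the norm $\|T\|_{\rm HS}^2=N^{-1}\sum_{a,b}|T_{ab}|^2$. Left and right multiplications are denoted by $L_A$ and $R_B$, and $\operatorname{tr}(L_AR_B)=\tau(A)\tau(B)$.

We use the following known facts.

**(P1)** For Hermitian $X,Y$ we have $\|g(X)-g(Y)\|_2\le\operatorname{Lip}(g)\|X-Y\|_2$. For arbitrary $B,B'$ we have $\||B|-|B'|\|_2\le\sqrt2\,\|B-B'\|_2$ [2].

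**(P2)** Let $\omega,\omega'$ be independent standard Gaussian vectors and $\omega_\theta=\theta\omega+\sqrt{1-\theta^2}\,\omega'$. For locally Lipschitz functions whose gradients grow polynomially, one has the covariance identity (see [6])
$$\operatorname{Cov}(f,h)=\int_0^1\mathbb E\big[(\nabla f)(\omega_\theta)\cdot\nabla h(\omega)\big]\,d\theta.\tag{3.1}$$
For any norm and any $k\ge1$, one has the Maurey–Pisier inequality [18]
$$\mathbb E\|\Phi(\omega)-\mathbb E\Phi\|^k\le(\pi/2)^k\,\mathbb E\|\nabla\Phi(\omega)\,\omega'\|^k.\tag{3.2}$$

**(P3)** A mean-zero Lipschitz matrix $X$ has uniformly subgaussian coordinates, and their covariance matrix has bounded norm. Moreover, for a constant $R$,
$$\mathbb P(\|X\|\ge R+t)\le Ce^{-cd(1+t^2)}\qquad(t\ge0).$$
This follows from Gaussian concentration and a net, because $\langle y,Xy\rangle$ is $L/\sqrt d$-Lipschitz for each unit vector $y$.

**(P4)** Let $\mathcal C$ be a closed convex cone of Hermitian matrices, and let $\delta(\mathcal C)=\mathbb E\|\operatorname{proj}_{\mathcal C}G\|_2^2$ for a GUE matrix $G$. If $\delta(\mathcal C)\ge q+c$, then a uniformly random subspace of codimension $(q+o(1))N$ contains a nonzero point of $\mathcal C$ w.h.p., uniformly in $\mathcal C$ [1, Theorem I].

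**(P5)** If $Z$ is a centred Hermitian Gaussian matrix whose covariance is at most $C$ times that of the GUE, then $\mathbb E\|Z\|\le2\|\mathbb EZ^2\|^{1/2}+o(1)$, uniformly in $Z$ [3].

**(P6)** For a set $\mathcal N\ni0$ of Hermitian matrices, put $w(\mathcal N)=\mathbb E\sup_{\Delta\in\mathcal N}\tau(G\Delta)$. Suppose a centred process satisfies $\chi_0=0$ and $\|\chi_\Delta-\chi_{\Delta'}\|_{\psi_2}\le C\|\Delta-\Delta'\|_2/d$. Talagrand's comparison theorem [19, Section 8.6] gives, with probability at least $1-2e^{-u^2}$,
$$\sup_{\mathcal N}|\chi_\Delta|\le C'\Big(w(\mathcal N)+\frac ud\sup_{\mathcal N}\|\Delta\|_2\Big).$$

## 4. Independence of the basis

### 4.1 Alternating words

A *diagonal letter* is a random operator $\operatorname{diag}(x)$, where $x$ is real, Lipschitz and has uniformly bounded entries. A *spectral letter* is a finite sum of operators $L_AR_B$, where $A,B$ are Lipschitz and uniformly bounded in operator norm. A letter $T$ is *centred* if $\|\mathbb ET\|_{\rm HS}\to0$. A *word* is a product of letters of alternating types. The letters of a word may depend on each other arbitrarily.

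By (P3), the $N\times N$ cross-covariance of the matrix entries of $A$ and $B$ has norm at most $C/d$, hence bounded Frobenius norm. Therefore
$$\|\mathbb E[L_AR_B]-L_{\mathbb EA}R_{\mathbb EB}\|_{\rm HS}\le C/d.\tag{4.1}$$
Since $\|A\|\le\sqrt d\,\|A\|_2$, the derivatives of a spectral letter $J$ with respect to the Gaussian inputs satisfy
$$\|\partial_uJ\|\le C|u|/\sqrt d,\qquad\sum_i\|\partial_iJ\|_{\rm HS}^2\le C.\tag{4.2}$$

**Lemma 4.1.** *Let $\mathsf W$ be a word of fixed length.*

(i) *If $\mathsf W$ contains a diagonal letter, and all its letters are centred except possibly spectral letters at its two ends, then $\|\mathbb E\mathsf W\|_{\rm HS}\to0$.*

(ii) *If $\mathsf W$ contains a spectral letter and all its letters are centred, then*
$$\nu(\mathsf W):=N^{-1}\sum_{a,b}\mathbb E|\mathsf W_{ab}|^4\to0.$$

*Proof.* We use induction on the length, proving (i) before (ii) at each length.

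(i) Write $\mathsf W=J_0\operatorname{diag}(x)\mathsf W'$, where $J_0$ is a spectral letter or the identity. All letters are bounded, so replacing $x$ by $x-\mathbb Ex$ costs $o(1)$. By (3.1), there is then a random matrix $u$ of bounded norm, with rows $u_c$, such that $\mathbb E[x_ch]=\mathbb E[u_c\cdot\nabla h]$. Hence
$$\mathbb E\mathsf W=\mathbb E\Big[\Big(\sum_c(\partial_{u_c}J_0)e_ce_c^*\Big)\mathsf W'\Big]+\mathbb E\Big[J_0\sum_ce_ce_c^*\,\partial_{u_c}\mathsf W'\Big].$$
By (4.2), every column of the first sum has length $O(d^{-1/2})$, so its HS norm is $O(d^{-1/2})$. The same argument, applied to rows, covers the terms in which the derivative falls on a spectral letter of $\mathsf W'$.

Suppose the derivative falls on a diagonal letter, say $\mathsf W'=\mathsf W''\operatorname{diag}(x')\mathsf W'''$. The contribution is $\mathbb E[J_0(\mathsf W''\odot\Gamma)\mathsf W''']$, where $\odot$ is the entrywise product and $\Gamma=u(\nabla x')^T$ has bounded norm. Since $\sum_{a,b}|\Gamma_{ab}|^4\le CN$, Cauchy–Schwarz gives
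$$\mathbb E\|\mathsf W''\odot\Gamma\|_{\rm HS}^2\le C\,\nu(\mathsf W'')^{1/2}.$$
The word $\mathsf W''$ is shorter, contains a spectral letter and has only centred letters. So this tends to zero.

(ii) We have $\|\mathbb E\mathsf W\|_{\rm HS}\to0$, by (i) or, for a single letter, by assumption. The entries are bounded, so $N^{-1}\sum|\mathbb E\mathsf W_{ab}|^4\to0$. By (3.2), it remains to show that $N^{-1}\sum\mathbb E|\nabla\mathsf W_{ab}|^4\to0$. Each letter contributes one vector $v_{ab}$ to the gradient.

For a spectral letter, (4.2) gives $|v_{ab}|^2\le C/d$ and $\sum|v_{ab}|^2\le CN$. Thus $N^{-1}\sum|v_{ab}|^4\le C/d$.

For a diagonal letter, write $\mathsf W=\mathsf W'\operatorname{diag}(x)\mathsf W''$, and put $M'_{ac}=|\mathsf W'_{ac}|^2$ and $M''_{cb}=|\mathsf W''_{cb}|^2$. Then $|v_{ab}|^2\le C(M'M'')_{ab}$. Both matrices have bounded row and column sums, hence bounded norm, so
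$$N^{-1}\sum\mathbb E|v_{ab}|^4\le C\min\{\nu(\mathsf W'),\nu(\mathsf W'')\}.$$
One of these two shorter words contains a spectral letter, and the claim follows. ∎

### 4.2 Semicircular and Gaussian variables

We construct increasing real vector spaces $\mathcal Y_t$ and $\mathcal F_t$. Their elements are formulas, each defining a mean-zero Hermitian Lipschitz matrix for every dimension and basis. They will have the following properties, for every sequence of bases.

**(A$_t$)** For each tuple $Y=(Y_1,\dots,Y_k)$ in $\mathcal Y_t$ there is a semicircular family $s$, independent of the bases, such that for every noncommutative polynomial $f$,
$$\|\mathbb Ef(Y)-\tau(f(s))I\|_2\to0.$$

**(B$_t$)** For each tuple $F=(F_1,\dots,F_k)$ in $\mathcal F_t$ there is a centred Gaussian vector $z\in\mathbb R^k$, independent of the bases, such that for every Lipschitz $h$,
$$N^{-1}\sum_a|\mathbb Eh(F_{1,a},\dots,F_{k,a})-\mathbb Eh(z)|^2\to0.$$

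Let $\mathcal Y_0=\mathcal F_0$ be the span of the $\omega^j$. We write $h[F]$ for the coordinatewise application of $h$. We write $\hat Y$ for $Y$ with its eigenvalues clipped at the level $\pm R$ of (P3). Let $\partial_j$ send a monomial to the sum of $g'\otimes g''$ over its factorizations $g's_jg''$. Given (A$_t$) and (B$_t$), define:

- $\mathcal F_{t+1}$ as the span of $\mathcal F_t$ and of the matrices $f(\hat Y)-\mathbb Ef(\hat Y)$. Here $Y$ is a tuple in $\mathcal Y_t$, and $f$ is a self-adjoint polynomial with $(\tau\otimes\tau)(\partial_jf)(s)=0$ for all $j$.
- $\mathcal Y_{t+1}$ as the span of $\mathcal Y_t$ and of the matrices $h[F]-\mathbb Eh[F]$. Here $F$ is a tuple in $\mathcal F_t$, and $h$ has bounded first and second derivatives and $\mathbb E\partial_jh(z)=0$ for all $j$.

Both spaces are preserved when the inputs $\omega$ of a formula are replaced by $\omega_\theta$, with $\omega'$ taken among the unused $\omega^j$.

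**Proposition 4.2.** *Properties (A$_t$) and (B$_t$) hold for all $t$.*

*Proof.* Assume them at level $t$. We prove them at level $t+1$. Steps 2 and 3 also cover level $0$, where all Jacobians are scalar.

*Step 1: Jacobians.* Consider the letters $\operatorname{diag}(h[F])$, with $h$ bounded and Lipschitz and $F$ in $\mathcal F_t$, and the letters $\sum L_{f(\hat Y)}R_{g(\hat Y)}$, with $Y$ in $\mathcal Y_t$. Each class is closed under products and adjoints. By (A$_t$), (B$_t$) and (4.1), every such letter is a basis-independent scalar plus a centred letter.

We may ignore the event that some clipping is active, since its probability is exponentially small. Off this event, the conditions on $f$ and $h$ say that the chain rule produces only centred letters. By induction on the construction, the Jacobian of an element of $\mathcal Y_{t+1}$ with respect to any $\omega^j$ is a linear combination of the identity and of words in centred letters that *begin with a diagonal letter*. For $\mathcal F_{t+1}$, the words *begin with a spectral letter*.

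Let $X,X'$ both lie in $\mathcal Y_{t+1}$, or both in $\mathcal F_{t+1}$, and put
$$\Gamma_\theta(X,X')=(\nabla X)(\omega_\theta)\,\nabla X'(\omega)^T.$$
This is a combination of products $\mathsf W\mathsf W'^*$ of such words. If the two middle letters have the same type, we multiply them and split the product into a centred letter and a scalar. The scalar term is a product of two shorter words, and we repeat. We obtain
$$\Gamma_\theta(X,X')=c_\theta(X,X')\,\mathrm{Id}+\text{a combination of words in centred letters},\tag{4.3}$$
where $c_\theta$ is independent of the bases.

The first letters are the last to be removed in this procedure. Hence every word in (4.3) contains a diagonal letter in the case of $\mathcal Y_{t+1}$, and a spectral letter in the case of $\mathcal F_{t+1}$.

Put $c(X,X')=\int_0^1c_\theta\,d\theta$. The operators $\Gamma_\theta$ are uniformly bounded, so dominated convergence applies to all integrals in $\theta$. In particular, (3.1) and Lemma 4.1 give $\mathbb E\tau(XX')\to c(X,X')$. Thus $c$ is a covariance.

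*Step 2: property (B).* Let $F_1,\dots,F_k\in\mathcal F_{t+1}$, and set $c_{ij}=c(F_i,F_j)$ and
$$e_a=\sum_{i,j}\int_0^1\mathbb E\big|\Gamma_\theta(F_i,F_j)_{aa}-c_\theta(F_i,F_j)\big|\,d\theta.$$
By (4.3) and Lemma 4.1(ii), $N^{-1}\sum_ae_a\to0$. By (3.1), the characteristic function $\phi_a$ of $(F_{1,a},\dots,F_{k,a})$ satisfies
$$\partial_i\phi_a(v)=-\sum_jc_{ij}v_j\,\phi_a(v)+O(|v|e_a).$$
Integration along rays gives $|\phi_a(v)-e^{-\langle v,cv\rangle/2}|\le C|v|^2e_a$. Together with the uniform moment bounds of (P3), this proves (B$_{t+1}$).

*Step 3: property (A).* Let $Y_1,\dots,Y_k\in\mathcal Y_{t+1}$, let $g$ be a monomial in them, and let $Z$ be deterministic with $\|Z\|\le1$. Applying (3.1) to each coordinate of $Y_i$ gives
$$\mathbb E\tau(ZY_ig)=\sum_j\ \sum_{g=g'Y_jg''}\int_0^1\operatorname{tr}\Big(R_Z\,\mathbb E\big[L_{g'}R_{g''}\,\Gamma_\theta(Y_i,Y_j)^T\big]\Big)\,d\theta.$$
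After clipping, $L_{g'}R_{g''}$ is a spectral letter. It need not be centred, but it stands at one end. Merging it with the adjacent letter if that is spectral, we can apply Lemma 4.1(i) to every nonscalar term of (4.3). With (4.1), we obtain, uniformly in $Z$,
$$\mathbb E\tau(ZY_ig)=\sum_j\ \sum_{g=g'Y_jg''}c(Y_i,Y_j)\,\tau(\mathbb Eg')\,\tau(Z\,\mathbb Eg'')+o(1).$$
This is the recursion for the moments of a semicircular family with covariance $c$. Induction on the degree gives (A$_{t+1}$) in the norm $\|\cdot\|_1$. The expectations are bounded in operator norm by (P3), so it also holds in $\|\cdot\|_2$. ∎

### 4.3 Proof of Theorem 2.4

Let $\mathcal X=\bigcup_t(\mathcal Y_t+\mathcal F_t)$, and write $X\simeq X'$ if $\mathbb E\|X-X'\|_2^2\to0$.

By (A$_t$), each element of $\mathcal X$ is $\simeq$ a polynomial in elements of some $\mathcal Y_t$. By (P3), so is every polynomial in elements of $\mathcal X$. If $f$ is self-adjoint, subtracting the linear term $\sum_j(\tau\otimes\tau)(\partial_jf)(s)\,s_j$ makes it admissible in the definition of $\mathcal F_{t+1}$. Consequently:

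(a) A self-adjoint polynomial in elements of $\mathcal X$ is $\simeq X'+bI$, with $X'\in\mathcal X$ and $b\in\mathbb R$ independent of the bases.

Likewise, (B$_t$) shows that each element of $\mathcal X$ is $\simeq$ a coordinatewise function of elements of some $\mathcal F_t$. Subtracting the linear term gives:

(b) A coordinatewise function of elements of $\mathcal X$, with bounded first and second derivatives, is $\simeq X'+b\mathbf 1$. Here $\mathbf 1=(1,\dots,1)$, and $X'\in\mathcal X$ and $b$ are independent of the bases.

Take $G_j=\omega^j$ and $\Omega=\{a:\omega_a^0\le t_p\}$, with $t_p$ the Gaussian $p$-quantile. We claim that for every circuit $X$ and every $\delta>0$ there are $X'\in\mathcal X$ and $b\in\mathbb R$ such that, for every sequence of bases,
$$\limsup\mathbb E\|X-X'-bI\|_2^2\le\delta^2.\tag{4.4}$$

We check that each operation preserves this property. Linear combinations are immediate, and so is the trace, since $\tau(X')\to0$ in $L^2$. For $g(X)$, use (P1), approximate $g$ by a polynomial on $[b-R,b+R]$, and apply (a). For $g(X)Yg(X)$, first approximate $Y$. Its approximant is bounded in operator norm by (P3), so we can then approximate $g(X)$ and apply (a).

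Finally, $P_\Omega X^\circ$ is approximated by $P_\Omega X'$, whose coordinates are $1_{\{\omega_a^0\le t_p\}}x_a'$. The $x_a'$ have bounded fourth moments, so we may smooth the indicator and truncate $x'_a$ at arbitrarily small cost. By (b), $P_\Omega X^\circ$ is within $\delta$, in the sense of (4.4), of some $X''+b\mathbf 1$.

Thus the expected average coordinate of $P_\Omega X^\circ$ is within $\delta+o(1)$ of $b$, for every sequence of bases. Replacing $(Q_a)$ by $(-Q_a)$ preserves the law of the matrix $P_\Omega X^\circ$ and changes the sign of its coordinates. Hence $|b|\le\delta$. Since $\|\mathbf 1\|_2=1$, the term $b\mathbf 1$ can be absorbed in the error, and (4.4) follows.

By (a), the inner product of two approximants converges in probability to a basis-independent constant. Letting $\delta\to0$ proves the theorem. ∎

## 5. The threshold in an arbitrary basis

### 5.1 Approximate solutions

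Let $A$ be a circuit and $S=g(G_1)$, with $g\ge0$ bounded and Lipschitz. We assume that $A$ involves no subsampling. Consider the operator interval
$$\mathcal K=\{Y:A-S^2\le Y\le A+S^2\}=\{A+SXS:X=X^*,\ \|X\|\le1\}.$$
For $\kappa\in\{0,1\}$, put $\mathcal K_\kappa=\{Y^\circ:Y\in\mathcal K,\ \kappa\tau(Y)=0\}$.

**Lemma 5.1.** *Let $\Sigma$ be an independent random set of indices with sampling rate $q\in(0,1)$, let $G''$ be an independent GUE matrix, and let $q'>q$. Suppose that w.h.p. some nonzero $Y\in\mathcal K_\kappa$ satisfies $\tau(G''Y)\ge\sqrt{q'}\,\|Y\|_2$. Then, for every sequence of bases,*
$$\min_{Y\in\mathcal K}\big\{\|P_\Sigma Y^\circ\|_2^2+\kappa\tau(Y)^2\big\}\to0\quad\text{in probability.}$$

*Proof.* As a function of $X$, the objective is convex and its gradient is $C$-Lipschitz for $\|\cdot\|_2$. After $k$ steps of projected gradient descent on $\{\|X\|\le1\}$, its value is therefore within $C/k$ of the minimum. The projection clips eigenvalues, so the iterates are circuits. By Theorem 2.4, the minimum converges to a basis-independent constant.

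This convergence holds for every sequence of bases, so it is uniform in the basis. We may thus compute the constant with a Haar-random basis. Then $\ker P_\Sigma$ is a uniformly random subspace of codimension $(q+o(1))N$, independent of $\mathcal K$.

If $0\in\mathcal K_\kappa$, the minimum is zero. Otherwise the cone $\mathcal C$ generated by $\mathcal K_\kappa$ is closed, and the hypothesis gives $\delta(\mathcal C)\ge q'-o(1)$ w.h.p. By (P4), $\ker P_\Sigma$ meets $\mathcal K_\kappa$ w.h.p., and the minimum is again zero. ∎

Let $G,G'$ be independent GUE matrices. Let $\Pi_k$ be the projection onto the top $k$ eigenvectors of $G$. Its range is uniformly distributed.

**Proposition 5.2.** *For every sequence of bases, the following limits hold in probability. In each case $g:\mathbb R\to[0,1]$ is smooth and Lipschitz, and $g$ and the constants depend only on $p,\gamma$.*

1) *If $p<p_*(\gamma)$, there are $g$ and $c>0$ such that $g(G)\le\Pi_r$ w.h.p. and*
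$$\min\big\{\|P_\Omega\Delta^\circ\|_2^2+\tau(\Delta)^2:\ cI\le g(G)+\Delta\le2I\big\}\to0.$$

2) *If $p>p_*(\gamma)$, there are $g$, $b>0$ and $\gamma'\in(\gamma,1)$ such that $g(G)\Pi_{r'}=0$ w.h.p. whenever $r'/d\to\gamma'$, and*
$$\min\big\{\|P_{\Omega^c}Y^\circ\|_2:\ G'\le Y\le G'+2b\,g(G)^2\big\}\to0.$$

*Proof.* Fix $\gamma_1\in(0,1)$, and let $E=\Pi_{\lfloor\gamma_1d\rfloor}$ and $p_1=p_*(\gamma_1)$. Let $\lambda$ attain the minimum in (2.1) for $\gamma_1$. For an independent GUE matrix $G''$, define
$$P=\big(E^\perp(\lambda I-G'')E^\perp\big)_+,\qquad\Delta_0=G''-\lambda I+P.$$
Both are bounded in operator norm w.h.p. Moreover $E^\perp\Delta_0E^\perp\ge0$ and $\tau(P\Delta_0)=0$.

The semicircle law for the compression of $G''$ gives $\|\Delta_0\|_2^2\to p_1$. The first-order condition for $\lambda$ gives $\tau(\Delta_0)\to0$. It follows that
$$\tau(G''\Delta_0)\to p_1,\qquad\|P^\circ\|_2^2\to1-p_1,\qquad-\tau(G''P^\circ)\to1-p_1.\tag{5.1}$$

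1) Choose $\gamma_1<\gamma$ with $p_1>p$. By the semicircle law, we can choose $g$ with $E\le g(G)\le\Pi_r$ w.h.p. Let $\Delta_1=\Delta_0+\zeta E^\perp-\zeta'E$, where $\zeta'$ makes $\Delta_1$ traceless. For small fixed $\zeta>0$, (5.1) gives $\tau(G''\Delta_1)\ge\sqrt{q'}\,\|\Delta_1\|_2$ w.h.p., with some $q'>p$.

Since $E^\perp\Delta_1E^\perp\ge\zeta E^\perp$ and $\|\Delta_1\|\le C$, a Schur complement shows that $E+t\Delta_1\ge(t\zeta/2)I$ for small fixed $t>0$. We may also assume $t\|\Delta_1\|\le1$. So $t\Delta_1$ lies in the stated interval with $c=t\zeta/2$. Apply Lemma 5.1 with $\Sigma=\Omega$ and $\kappa=1$.

2) Choose $\gamma<\gamma'<\gamma_1$ with $p_1<p$, and $g$ with $E^\perp\le g(G)^2\le\Pi_{r'}^\perp$ w.h.p. Let $Y=G'+tP$. For large fixed $t$, (5.1) gives $\tau(-G''Y^\circ)\ge\sqrt{q'}\,\|Y^\circ\|_2>0$ w.h.p., with some $q'>1-p$. For large $b$, the matrix $Y$ lies in the stated interval. Apply Lemma 5.1 with $\Sigma=\Omega^c$, $\kappa=0$ and the GUE matrix $-G''$. ∎

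### 5.2 Removing exceptional directions

Proposition 5.2 will show that the poorly measured directions form a set of small Gaussian width. Such a set may still contain individual large matrices. We exclude them by slightly shrinking the support at random.

Let $V'$ be a fixed subspace of dimension $r'=r+2k$, with projection $\Pi'$, where $r'/d\to\gamma'>\gamma$. Let $U_1,U_2\subset V'$ be independent uniformly random subspaces of dimension $k$. Then $V=V'\ominus(U_1+U_2)$ is a uniformly random $r$-dimensional subspace of $V'$.

**Lemma 5.3.** *Let $\mathcal N\ni0$ be a fixed set of traceless Hermitian matrices with $\|\Delta\|_2\le\sqrt d$. W.h.p., uniformly in $\mathcal N$, every $\Delta\in\mathcal N$ with $\Pi^\perp\Delta\Pi^\perp\ge0$ satisfies*
$$\|\Delta\|_1\le C(\gamma,\gamma')\big(w(\mathcal N)+d^{-1/4}\big).$$

*Proof.* Let $R_i$ be the projection onto $U_i\oplus V'^\perp$, and let $\beta=k/r'$. Then $R_i\le\Pi^\perp$, $\mathbb ER_i\ge\beta I$ and $\mathbb E\Pi=(1-2\beta)\Pi'$. Consider the three processes
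$$\tau\big(|\Delta|(R_1-\mathbb ER_1)\big),\qquad\tau\big(|R_1\Delta|(R_2-\mathbb ER_2)\big),\qquad\tau\big(\Delta(\Pi-\mathbb E\Pi)\big),$$
the second conditionally on $R_1$. By (P1) and concentration on the unitary group of $V'$ [16, Theorem 5.17], they satisfy the hypothesis of (P6). So w.h.p. all three are bounded in absolute value on $\mathcal N$ by $e=C(w(\mathcal N)+d^{-1/4})$.

For any matrix $B$ we have $\|BR_i\|_1=\||B|R_i\|_1\ge\tau(|B|R_i)$. Using this twice gives
$$\|R_1\Delta R_2\|_1\ge\beta\|R_1\Delta\|_1-e\ge\beta^2\|\Delta\|_1-2e.$$
If $\Pi^\perp\Delta\Pi^\perp\ge0$, the left side is at most $t:=\tau(\Pi^\perp\Delta)$. Since $\Delta$ is traceless,
$$t=-\tau(\Pi\Delta)\le(1-2\beta)\,\tau(\Pi'^\perp\Delta)+e\le(1-2\beta)t+e.$$
Thus $t\le e/(2\beta)$, and the claim follows. ∎

### 5.3 Proof of Theorem 2.1

1) Let $V'$ be the range of $\Pi_{r'}$, with $\gamma'$ from Proposition 5.2, and generate $V\subset V'$ as above. Then $V$ is uniform in $\mathcal H$ and independent of $\Omega$. For $s>0$, let
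$$\mathcal N_s=\big\{\Delta:\ \tau(\Delta)=0,\ \Pi'^\perp\Delta\Pi'^\perp\ge0,\ \|\Delta\|_2\le2\sqrt K,\ \|P_\Omega\Delta\|_2\le s\big\}.$$
This set depends only on $(G,\Omega)$.

Let $Y$ be a minimizer in part 2) of Proposition 5.2. W.h.p. $Y-G'$ is positive semidefinite and supported in $V'^\perp$. Hence, for $\Delta\in\mathcal N_s$,
$$\tau(G'\Delta)\le\tau(Y^\circ\Delta)\le s\|Y\|_2+2\sqrt K\,\|P_{\Omega^c}Y^\circ\|_2.$$
Since $\|Y\|_2\le\|G'\|_2+2b$, the right side is uniformly integrable. Averaging over $G'$ gives $w(\mathcal N_s)\le(1+2b)s+o(1)$ w.h.p.

Apply Lemma 5.3, conditionally on $(G,\Omega)$, for the finitely many values $s=\delta',2\delta',\dots$ needed to exceed $2\sqrt K$. For $\pi,\rho$ as in the theorem, $\Delta=d(\pi-\rho)$ is positive semidefinite on $V^\perp$. It lies in one of these sets with $s\le\|P_\Omega\Delta\|_2+\delta'$. Therefore
$$\|\Delta\|_1\le C\big(\|P_\Omega\Delta\|_2+\delta'\big)+o(1).$$
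Now $\|\Delta\|_1=\operatorname{Tr}|\pi-\rho|$ and $\|P_\Omega\Delta\|_2=\mathrm{Res}(\pi,\rho)$, so it suffices to take $\delta'$ small.

2) Take $\Pi=\Pi_r$, and let $\Delta$ be a minimizer in part 1) of Proposition 5.2. W.h.p. $\Pi+\Delta^\circ\ge(c/2)I$ and $\|\Delta^\circ\|\le3$. Then $\pi=\rho+a\Delta^\circ/d$ is a density matrix, and $\mathrm{Res}(\pi,\rho)=a\|P_\Omega\Delta^\circ\|_2\to0$. Finally,
$$\operatorname{Tr}|\pi-\rho|\ge a\,\tau(\Pi^\perp\Delta^\circ)\ge\tfrac12ac\,(1-r/d).\qquad∎$$

## 6. Exact constraints for Pauli observables

We index the Pauli strings by $a\in\mathbb F_2^{2n}$, so that $Q_0=I$ and $Q_bQ_a$ is a phase times $Q_{a+b}$. Let $\Sigma$ be a random set of indices with rate $q\in(0,1)$, with the index $0$ added or removed. Let $\mathcal L$ be the real span of $(Q_a)_{a\in\Sigma}$.

Let $\xi$ be the diagonal operator with $\xi_a=1$ for $a\notin\Sigma$ and $\xi_a=-(1-q)/q$ for $a\in\Sigma$. It fixes $\mathcal L^\perp$ pointwise. For $a\ne0$, its entries are independent, bounded and centred.

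For an orthogonal projection $E$, let $T_EX=X-E^\perp XE^\perp$.

**Lemma 6.1.** *W.h.p. over $\Sigma$, uniformly over all projections $E$, an independent GUE matrix $G''$ satisfies*
$$\mathbb E_{G''}\|\xi T_EG''\|\le C\sqrt{\tau(E)}+o(1).$$

*Proof.* Let $Z=\xi T_EG''$ and $Y=yy^*$, with $y$ a unit vector. Since $T_E\le L_E+R_E$,
$$\langle y,\mathbb EZ^2y\rangle=d\operatorname{tr}(L_Y\xi T_E\xi)\le d\operatorname{tr}\big(L_Y\xi(L_E+R_E)\xi\big).$$
Let $\sigma_{ab}=1$ if $Q_a$ and $Q_b$ commute, and $\sigma_{ab}=-1$ otherwise. Expanding in the basis, the last trace equals
$$\sum_c\tau(YQ_c)\,\tau(EQ_c)\,m_c,\qquad m_c=\frac1N\sum_a(1+\sigma_{a,a+c})\,\xi_a\xi_{a+c}.$$
The term $c=0$ is at most $C\tau(E)/d$.

For $c\ne0$, the pairs $\{a,a+c\}$ are disjoint. Hoeffding's inequality and a union bound give $\max_{c\ne0}|m_c|\le(\log d)/d$ w.h.p. Also $\sum_c|\tau(YQ_c)\tau(EQ_c)|\le\|Y\|_2\|E\|_2\le d^{-1/2}$. Hence $\|\mathbb EZ^2\|\le C\tau(E)+d^{-1/2}\log d$, and (P5) concludes the proof. ∎

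**Proposition 6.2 (From approximate to exact solutions).** *Let $G,G'$ be independent GUE matrices, independent of $\Sigma$. Let $A=\alpha G'+g_1(G)$ and $S=g_2(G)$, where $\alpha\in\mathbb R$, the functions $g_1,g_2$ are smooth and Lipschitz, and $0<c\le g_2\le C$. Suppose that, for some $\delta\in(0,1/3)$,*
$$e:=\min_{\|X_0\|\le1-3\delta}\operatorname{dist}_{\|\cdot\|_2}(A+SX_0S,\mathcal L)\to0\quad\text{in probability.}$$
*Then w.h.p. there is a Hermitian $X$ with $\|X\|\le1$ and $A+SXS\in\mathcal L$.*

*Proof.* We condition on a typical $\Sigma$, for which Lemma 6.1 holds and $e\to0$ in conditional probability. Expectations are over $\omega=(G,G')$. Fix $\eta\in(0,1)$ and $\ell\ge1$, to be chosen later. The constants $C$ do not depend on them. Put
$$f(x)=\frac{(1-\delta)x}{\sqrt{1+x^2}}+\eta x,$$
and let $\psi$ be a primitive of $f$.

Let $Z=Z(\omega)$ minimize the strongly convex functional $\tau(AZ)+\tau(\psi(SZS))$ on $\mathcal L^\perp$. Put $W=SZS$ and $X=f(W)$. The optimality condition is
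$$A+SXS\in\mathcal L,\tag{6.1}$$
and $\|X\|\le1-\delta+\eta\|W\|$. By Markov's inequality, it suffices to make $\limsup\mathbb E[\eta\|W\|]$ arbitrarily small.

*Step 1: a trace norm bound.* Let $X_0$ attain $e$. Pairing $Z$ with (6.1) and with $A+SX_0S$ gives $\tau(W(X-X_0))\le Ce\|W\|_2$. Since $x^2/\sqrt{1+x^2}\ge|x|-1$,
$$\eta\|W\|_2^2+2\delta\|W\|_1\le1+Ce\|W\|_2.$$
In particular, $\|W\|_1\le1/\delta$ on the event $\{C^2e^2\le4\eta\}$.

The function $e$ is $C/d$-Lipschitz in the Gaussian coordinates, so this event fails with probability at most $\exp(-c\eta d^2)$ for large $d$. We always have $\|W\|\le C\sqrt d\,(1+e)/\eta$. The failure event therefore contributes $o(1)$ to the expectations below.

On the good event, the spectral projection $E$ of $W$ on $\{|x|>\ell\}$ satisfies
$$\tau(E)\le1/(\delta\ell).\tag{6.2}$$

Conjugation by a Pauli string preserves $\mathcal L$ and the law of $\omega$, and conjugating $\omega$ conjugates $Z$. Hence $\mathbb EZ$ is a multiple of $I$, and
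$$\|\mathbb EZ\|=|\mathbb E\tau(Z)|\le C/\delta+o(1).\tag{6.3}$$

*Step 2: derivatives.* By the implicit function theorem, $Z$ is smooth. Let a dot denote the derivative in a direction $\dot\omega$ of unit $\|\cdot\|_2$-norm, and put $m=1+\eta\|W\|$. Then $\dot W=\Xi+B$, where
$$\Xi=S\dot ZS,\qquad B=MW+WM^*,\qquad M=\dot SS^{-1},\qquad\|M\|_2\le C.$$
Also $\dot X=J\dot W$. In an eigenbasis of $W$, with eigenvalues $w_i$, the operator $J$ multiplies the $(i,j)$ entry by the divided difference $f[w_i,w_j]$. We have
$$\eta\le f[u,v]\le\eta+\frac C{1+|u|+|v|},\qquad f[u,v]\ge c_\ell>0\quad\text{if }|u|,|v|\le\ell.$$
For the upper bound, assume $|u|\le|v|$. If $|u-v|\ge|v|/2$, use that $f(x)-\eta x$ is bounded and Lipschitz. Otherwise use that its derivative is $O((1+|x|)^{-3})$.

It follows that
$$\|J^{1/2}B\|_2^2\le C\big(\|W\|+\eta\|W\|^2\big)\le Cm^2/\eta.$$
Differentiating (6.1) and pairing with $\dot Z\in\mathcal L^\perp$ gives
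$$\tau\big(\Xi\,J(\Xi+B)\big)=-\tau\big(\dot Z(\dot A+\dot SXS+SX\dot S)\big)\le Cm\|\Xi\|_2\le\frac{Cm}{\sqrt\eta}\|J^{1/2}\Xi\|_2.$$
Thus $\|J^{1/2}\Xi\|_2\le Cm/\sqrt\eta$, and
$$\|\Xi\|_2\le Cm/\eta,\qquad\|E^\perp\Xi E^\perp\|_2\le C_\ell\,m/\sqrt\eta.\tag{6.4}$$

*Step 3: the operator norm.* Now let $\dot\omega$ be an independent copy of $\omega$, and condition on $\omega$. Write $\dot Z=Z_1+Z_2$, where
$$Z_1=S^{-1}E^\perp\Xi E^\perp S^{-1},\qquad Z_2=S^{-1}(T_E\Xi)S^{-1}.$$
Both are Gaussian. If $\tilde E$ is the projection onto $S^{-1}(\operatorname{range}E)$, then $Z_2$ takes values in the range of $T_{\tilde E}$.

By (6.4), the covariance of $Z_1$ is dominated by that of $C_\ell m\eta^{-1/2}G''$, and the covariance of $Z_2$ by that of $Cm\eta^{-1}T_{\tilde E}G''$. Expected norms of centred Gaussian vectors are monotone in the covariance. Since $\dot Z=\xi\dot Z=\xi Z_1+\xi Z_2$, Lemma 6.1 and (6.2) give, on the good event,
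$$\eta\,\mathbb E_{\dot\omega}\|\dot Z\|\le\Big(C_\ell\sqrt\eta+\frac C{\sqrt{\delta\ell}}+o(1)\Big)m.$$
Combining this with (3.2) and (6.3), we obtain
$$\mathbb E[\eta\|W\|]\le\frac{C\eta}\delta+\Big(C_\ell\sqrt\eta+\frac C{\sqrt{\delta\ell}}+o(1)\Big)\big(1+\mathbb E[\eta\|W\|]\big).$$
The expectation is finite. Choosing first $\ell$ large and then $\eta$ small, we absorb it on the left and make its upper limit as small as we wish. ∎

**Proof of Theorem 2.2.** We begin with 2). Take $\Pi=\Pi_r$, and let $\mathcal L$ be spanned by the $Q_a$ with $a\notin\Omega\cup\{0\}$. By part 1) of Proposition 5.2, the interval $\{cI\le g(G)+\Delta\le2I\}$ is at distance $o(1)$ from $\mathcal L$. Enlarge it by $(c/2)I$ at both ends and apply Proposition 6.2, with $S$ scalar.

W.h.p. we obtain $\Delta\in\mathcal L$ with $\Pi+\Delta\ge(c/2)I$. If $\rho$ has support $V$ and smallest nonzero eigenvalue $t$, then $\rho+t\Delta$ is a positive definite element of $\mathrm{Adm}(\rho)$.

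For 1), generate $V\subset V'$ as in Section 5.3, and let $\mathcal L$ be spanned by the $Q_a$ with $a\in\Omega\cup\{0\}$. Fix $\zeta\in(0,1)$. By part 2) of Proposition 5.2, the hypothesis of Proposition 6.2 holds with
$$A=G'+b\,g(G)^2,\qquad S^2=b\,g(G)^2+\zeta I,\qquad1-3\delta=\frac b{b+\zeta}.$$
So w.h.p. there is $Y\in\mathcal L$ such that $P:=Y-G'+\zeta I$ satisfies
$$0\le P\le2\zeta I+2b\,\Pi'^\perp.$$
This implies $\|P-\Pi'^\perp P\Pi'^\perp\|\le2\|P\Pi'\|\le C\sqrt\zeta$, with $C$ independent of $\zeta$.

Consider
$$\mathcal N=\big\{\Delta\in\mathcal L^\perp:\ \Pi'^\perp\Delta\Pi'^\perp\ge0,\ \|\Delta\|_1\le1\big\}.$$
Its elements are traceless, have $\|\Delta\|_2\le\sqrt d$, and w.h.p. all satisfy
$$\tau(G'\Delta)=-\tau(P\Delta)\le C\sqrt\zeta.$$
They always satisfy $\tau(G'\Delta)\le\|G'\|$. Since $\zeta$ is arbitrary, $w(\mathcal N)\to0$ in probability.

By Lemma 5.3, w.h.p. every $\Delta\in\mathcal N$ with $\Pi^\perp\Delta\Pi^\perp\ge0$ has $\|\Delta\|_1<1$. By homogeneity, the only $\Delta\in\mathcal L^\perp$ with $\Pi^\perp\Delta\Pi^\perp\ge0$ is zero. If $\rho$ is supported in $V$ and $\pi\in\mathrm{Adm}(\rho)$, then $\pi-\rho$ is such a matrix. Hence $\pi=\rho$. ∎
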